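\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Bounds for syndrome decoding in poset metrics by the number of ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure syndrome decoding for a poset metric by the size of a look-up table of affine maps, one of which must send the received syndrome to a coset leader. For every finite field and every poset with $n$ points and $\iota$ ideals, we prove that the size needed in the worst case over linear codes lies between $\frac12(\iota/(n+1))^{1/40}$ and $\iota$. The exponent in the lower bound tends to $1$ as the field grows, or as the width becomes small compared with $\log\iota$. For decoders of any kind, in fixed characteristic, we give a non-uniform polynomial-size reduction to the given poset from Hamming decoding at length $\Omega(\log\iota/\log\log\iota)$, and at length $\Omega(\log\iota)$ if the field has at least $\iota$ elements. We also show that a code has a unique finest partition under triangular isometries, which gives the exact value of the complexity that Firer and Pinheiro bounded.
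\end{abstract}

\section{Introduction}

A partial order on the coordinates of $\F_q^n$ determines a \emph{poset metric}, a notion due to Brualdi, Graves and Lawrence \cite{brualdi}. An anti-chain gives the Hamming metric, and a disjoint union of equal chains gives a Niederreiter-Rosenbloom-Tsfasman (NRT) metric. The cost of decoding varies widely with the order. For hierarchical posets, Felix and Firer \cite{felix} showed that a code can be decoded level by level, and for a single chain one linear map suffices.

For a general poset $P$, Firer and Pinheiro \cite{fp} decomposed a code $C$ into components and considered the least total size $\mathcal{O}_P(C)$ of their syndrome tables. Their theorems state that the lengths and dimensions of the components of a maximal decomposition are invariants, and that $\mathcal{O}_P(C)$ does not increase when relations are added to $P$. This leads to
\begin{equation}\label{old}
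\mathcal{O}_{P^+}(C)\le \mathcal{O}_P(C)\le \mathcal{O}_{P^-}(C)
\end{equation}
for hierarchical posets $P^-\le P\le P^+$. In the sequel \cite{pf} they described a construction of maximal decompositions by operations on a generator matrix, with applications to the packing radius and to look-up tables. These two papers are the closest to ours.

In this work we first replace (\ref{old}) by an exact formula, computable in polynomial time. It follows from the uniqueness, under triangular isometries, of the finest partition of the coordinates and of the components it carries (Theorem \ref{partition}). Even the exact value, however, may be far from the cost of finding a nearest codeword. It can be linear in $n$ when that task is NP-hard, and exponential when the task takes polynomial time.

We therefore turn to tables that always produce a coset leader, allowing each entry to be an affine function of the syndrome. Our main result, Theorem \ref{main}, determines their worst-case size for every poset and every finite field, up to a fixed power and a factor polynomial in $n$: it is the number $\iota$ of ideals of $P$. The exponents of the two bounds agree in the limit of large fields, and also for posets of width $o(\log\iota)$. In the Hamming metric such tables occur in information set decoding \cite{prange,coffey}. We know of no earlier lower bound of this kind for general posets.

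Finally, Theorem \ref{reduction} concerns arbitrary decoders that receive the code as part of the input. In fixed characteristic and under non-uniform reductions, every poset is at least as hard as a Hamming space of length $\Omega(\log\iota/\log\log\iota)$, and of length $\Omega(\log\iota)$ when $q\ge\iota$.

\section{Posets and poset-metrics}

Let $P=([n],\preceq)$ be a poset on $[n]=\{1,\ldots,n\}$. A set $I$ is an \emph{ideal} if $j\preceq i\in I$ implies $j\in I$, and $\langle X\rangle$ is the least ideal containing $X$. We write $\iota=\iota(P)$ for the number of ideals, and $w$ for the \emph{width}, the largest size of an anti-chain. Logarithms without a base are binary.

An ideal can be enlarged one element at a time until it is $[n]$, and distinct subsets of an anti-chain generate distinct ideals. Hence $\iota\ge n+1$ and $\iota\ge2^w$. By Dilworth's theorem \cite{dilworth}, $[n]$ can be partitioned into $w$ chains $K_1,\ldots,K_w$, which we fix. An ideal $I$ meets each chain in an initial segment, so it is determined by the numbers $|I\cap K_c|$.

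We write $P\le Q$ if every relation of $P$ holds in $Q$. A poset is \emph{hierarchical} with \emph{levels} $\Gamma_1,\ldots,\Gamma_h$ if these sets partition $[n]$, and $i\prec j$ exactly when $i$ is in an earlier level than $j$.

\subsection{Poset metrics}

The $P$\emph{-weight} of $x\in\F_q^n$ is $\omega_P(x)=|\langle\supp(x)\rangle|$, and the distance between $x$ and $y$ is $\omega_P(x-y)$. For $J\subseteq[n]$, let $V_J$ be the space of vectors supported in $J$, and let $\one_J$ be the indicator vector of $J$.

All codes are linear. If $C=\ker H$, the \emph{syndromes} are the vectors of $H\F_q^n$. A \emph{leader} for a syndrome $s$ is a solution of $Hx=s$ of least $P$-weight. Subtracting a leader for $Hy$ from $y$ gives a codeword nearest to $y$.

\begin{example}\label{anti}
Let $A$ be an anti-chain and $D=\langle A\rangle\setminus A$. For $z\in V_A$, the set $D\cup\supp(z)$ is an ideal, so
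\[
\omega_P(\one_D+z)=|D|+|\supp(z)|.
\]
\end{example}

\subsection{Linear isometries}

Let $\mathcal{A}_P$ be the algebra of $n\times n$ matrices $a$ over $\F_q$ with $a_{ij}=0$ unless $i\preceq j$. These matrices are triangular with respect to any linear extension of $P$. Thus the diagonal is a multiplicative function on $\mathcal{A}_P$, and a member with zero diagonal is nilpotent. Let $\Delta_P$ be the group of invertible members. By \cite{groups}, the linear isometries of the poset metric are exactly the elements of $\Delta_P$ followed by a coordinate permutation that is an automorphism of $P$.

\section{Partitions and Decompositions}

A code \emph{splits along} a partition of $[n]$ if it is the direct sum of its intersections with the spaces $V_J$, where $J$ runs over the parts. These intersections are its \emph{components}. Equivalently, the code is invariant under each coordinate projection $\Pi_J$ onto $V_J$.

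\begin{definition}
Let $\mathcal{E}_P(C)=\{a\in\mathcal{A}_P\mid aC\subseteq C\}$. The \emph{canonical partition} $\pi_P(C)$ puts $i$ and $j$ in the same part if $a_{ii}=a_{jj}$ for every $a\in\mathcal{E}_P(C)$.
\end{definition}

For the Hamming metric, unique decomposition goes back to Slepian \cite{slepian}, and the algebra of diagonal matrices preserving a code appears in \cite{knapp}. The next proof uses the standard lifting of idempotents from Krull--Schmidt theory. That theory also underlies the study of poset representations \cite{nr}.

\begin{theorem}\label{partition}
Let $P$ be a poset on $[n]$, $C\subseteq\F_q^n$ a code and $\rho$ a partition of $[n]$.
\begin{enumerate}
\item Some code $TC$ with $T\in\Delta_P$ splits along $\rho$ if, and only if, $\pi_P(C)$ refines $\rho$.
\item If $TC$ and $T'C$ both split along $\rho$, with $T,T'\in\Delta_P$, then some element of $\Delta_P$ maps $TC\cap V_J$ onto $T'C\cap V_J$ for every $J\in\rho$.
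\item If $P\le Q$, then $\pi_Q(C)$ refines $\pi_P(C)$.
\item The partition $\pi_P(C)$, and a $T\in\Delta_P$ such that $TC$ splits along it, are computable in time polynomial in $n$ and $\log q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\mathcal{E}=\mathcal{E}_P(C)$, an algebra containing the identity. If $TC$ splits along $\rho$ and $J\in\rho$, then $T^{-1}\Pi_JT$ lies in $\mathcal{E}$ and has diagonal $\one_J$. So $J$ is a union of parts of $\pi_P(C)$.

Conversely, let $J_1,\ldots,J_r$ be the parts of $\pi_P(C)$. Fix $i\in J_l$. For each $j\notin J_l$ choose $a\in\mathcal{E}$ with $a_{ii}\ne a_{jj}$, and form $(a-a_{jj}\mathrm{Id})/(a_{ii}-a_{jj})$. The product of these matrices is an element $b_l\in\mathcal{E}$ with diagonal $\one_{J_l}$.

Let $N$ be the least power of $q$ with $N\ge n$. Suppose $E_1,\ldots,E_{l-1}\in\mathcal{E}$ are mutually orthogonal idempotents with diagonals $\one_{J_1},\ldots,\one_{J_{l-1}}$. Put
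\[
f=\mathrm{Id}-E_1-\cdots-E_{l-1},\quad a=fb_lf,\quad E_l=a^N.
\]
The matrix $a^2-a$ has zero diagonal, so $a^{2N}-a^N=(a^2-a)^N=0$. Thus $E_l$ is an idempotent with diagonal $\one_{J_l}$. It is orthogonal to the previous ones, since $E_l=fE_lf$.

The matrix $T=\sum_l\Pi_{J_l}E_l$ has all diagonal entries equal to $1$, so $T\in\Delta_P$. Moreover $\Pi_{J_l}T=TE_l$, whence $\Pi_{J_l}TC\subseteq TC$. So $TC$ splits along $\pi_P(C)$ and along every coarser partition. This proves 1).

For 2), let $S=\sum_{J\in\rho}\Pi_JT'T^{-1}\Pi_J$. It has the same diagonal as $T'T^{-1}$, so $S\in\Delta_P$. Each summand maps $TC$ into $T'C$, and therefore $STC=T'C$. Since $SV_J=V_J$, the claim follows.

Item 3) holds because $\mathcal{E}_P(C)\subseteq\mathcal{E}_Q(C)$. For 4), the condition $aC\subseteq C$ is a linear system in at most $n^2$ unknowns. A basis of its solution space determines $\pi_P(C)$ and supplies all the matrices chosen above. The powers are found by repeated squaring.
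\end{proof}

\subsection{Primary Decompositions and their Complexity}

Let $C\ne\{0\}$. Following \cite{fp}, a $P$\emph{-decomposition} writes the image of $C$ under a linear isometry as $\bigoplus_iC_i$, where the $C_i$ are nonzero and have disjoint supports. Its complexity is $\sum_iq^{|\supp(C_i)|-\dim C_i}$. The least value is $\mathcal{O}_P(C)$, and a decomposition attaining it is called \emph{primary}.

For $J\in\pi_P(C)$, let $k_J$ be the dimension of the component on $J$, which is well defined by Theorem \ref{partition}.

\begin{corollary}\label{formula}
For every poset $P$ and nonzero code $C$,
\[
\mathcal{O}_P(C)=\max\Big\{1,\sum_{J\in\pi_P(C),\ |J|\ge2}q^{|J|-k_J}\Big\}.
\]
\end{corollary}

\begin{proof}
Permutations do not change the complexity, so we need only isometries in $\Delta_P$. Call a part $J$ \emph{large} if $|J|\ge2$. Its component cannot split further, so it has support $J$ and $0<k_J<|J|$.

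In any decomposition, the code splits along the sets $\supp(C_i)$ and the remaining singletons. By Theorem \ref{partition}, each large part lies in some $\supp(C_i)$, and $|\supp(C_i)|-\dim C_i$ is the sum of $|J|-k_J$ over the parts inside $\supp(C_i)$. As $q^{a+b}\ge q^a+q^b$ for $a,b\ge1$, the formula is a lower bound. To attain it, split along $\pi_P(C)$ and merge the singletons with $k_J=1$ into one large part, or into a single part if there is no large one.
\end{proof}

The ideals generated by different components may overlap, so decoding the components separately need not give a leader. The next two examples show that $\mathcal{O}_P(C)$ can miss the cost of finding a leader in either direction.

\begin{example}
Fix $q$. Take as points the elements $a\in[v]$ and the ordered pairs $(a,b)$ of distinct elements, with the relations $a\prec(a,b)$. Here $n=v^2$. Let $C$ be spanned by the vectors $e_{(a,b)}-e_{(b,a)}$, so that $\mathcal{O}_P(C)\le qn/2$.

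For a graph $G$ on $[v]$, let $y$ be the sum of $e_{(a,b)}$ over its edges, written with $a<b$. A vector of $y+C$ is nonzero on at least one orientation of each edge, and any choice of exactly one orientation per edge occurs as a support. The least weight in $y+C$ is therefore the number of edges plus the size of a minimum vertex cover. So finding leaders for these codes is NP-hard \cite{karp}.
\end{example}

\begin{example}
Let $6$ divide $n$ and let $P$ consist of three disjoint chains of length $n/3$. Then $|\Delta_P|\le q^{n^2/6+n/2}$. Let $q^R$ be the largest value of $\mathcal{O}_P(C)$ among codes of dimension $n/2$. Each such code is specified by an element of $\Delta_P$, a family of disjoint supports, and a parity-check matrix with $\lfloor R\rfloor$ rows on each support. There are at least $q^{n^2/4}$ such codes, so
\[
q^{n^2/4}\le q^{n^2/6+n/2}(n+1)^nq^{Rn}.
\]
Hence some code has $\mathcal{O}_P(C)\ge q^{n/12-1/2}/(n+1)$. Yet $\iota=(n/3+1)^3$, and we will see below that every code for this poset is decodable in polynomial time.
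\end{example}

\section{Ideals and Complexity of Syndrome Decoding}

\begin{definition}
A \emph{decoding table} for $C=\ker H$ is a list of affine maps $L:H\F_q^n\to\F_q^n$ such that, for every syndrome $s$, at least one of the vectors $L(s)$ is a leader for $s$. Let $\tau_P(C)$ be the least size of such a list, and let $\tau_q(P)$ be the maximum of $\tau_P(C)$ over all codes $C\subseteq\F_q^n$.
\end{definition}

The size does not depend on the choice of $H$. An ordinary syndrome table is a list of constant maps, and an information set gives a linear map. To decode, one can evaluate all entries and keep the lightest vector with the correct syndrome. Our lower bounds hold whatever rule is used to select the entry.

\subsection{Hierarchical Upper Bounds for Decoding Tables}

Let $Q\le P$ be hierarchical with levels $\Gamma_1,\ldots,\Gamma_h$. Put $U_i=\Gamma_1\cup\cdots\cup\Gamma_i$ and $U_0=\emptyset$. Let $P_i$ be the restriction of $P$ to $\Gamma_i$, let $n_i=|\Gamma_i|$, and let
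\[
k_i=\dim(C\cap V_{U_i})-\dim(C\cap V_{U_{i-1}}).
\]
Keeping a full syndrome table for each level takes $\sum_iq^{n_i-k_i}$ entries. Information sets \cite{prange} give the following bound.

\begin{proposition}\label{upper}
With this notation,
\[
\tau_P(C)\le\max_i\ \min\{\iota(P_i),\,q^{n_i-k_i}\}.
\]
In particular, $\tau_P(C)\le\min\{\iota(P),q^{n-\dim C}\}$.
\end{proposition}

\begin{proof}
Call an ideal $I$ \emph{optimal} for $s$ if it has least size subject to $s\in HV_I$. Every solution of $Hx=s$ in $V_I$ is then a leader.

One linear map serves a whole sequence $I_1\subseteq I_2\subseteq\cdots$ of ideals. Indeed, choose a basis of $HV_{I_1}$ among the columns indexed by $I_1$, extend it by columns indexed by $I_2$, and so on, up to a basis of $H\F_q^n$. Expanding $s$ in this basis gives a solution $L(s)$, which lies in $V_{I_j}$ whenever $s\in HV_{I_j}$.

Let $S_i=HV_{U_i}$, so that $\dim S_i/S_{i-1}=n_i-k_i$. Every ideal lies between two consecutive sets $U_j$. If $s\in S_i\setminus S_{i-1}$, its optimal ideals thus lie between $U_{i-1}$ and $U_i$, and they depend only on $s$ modulo $S_{i-1}$. So a list of at most $\min\{\iota(P_i),q^{n_i-k_i}\}$ ideals serves all these syndromes. For each $j$, the $j$-th members of the lists are nested, and one map serves them all. The last claim is the case where $Q$ is the anti-chain.
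\end{proof}

Without any table, a leader can be found in time $\iota\cdot(n\log q)^{O(1)}$ by testing $s\in HV_I$ for every ideal. The ideals are listed by branching on a minimal element, which is either included or discarded together with everything above it.

\subsection{Lower Bounds for Decoding Tables}

We need two estimates. The first is useful when $w$ is small compared with $\log\iota$, and the second when it is not.

\begin{lemma}\label{random}
Suppose $P$ has $N\ge1$ ideals of size $t$. If $q^{-1/2}\le\theta<1$, then
\[
\tau_q(P)\ge\frac{\theta}{4}\,(2N)^{1+\log_q\theta}\left(\frac{1-\theta}{1+\theta}\right)^w.
\]
\end{lemma}

\begin{proof}
Choose an ideal $I$ of size $t$ uniformly, and then $x\in V_I$ uniformly. Let $d=\lceil\log_q(2N)\rceil$, and let $H$ be an independent uniform $(t+d)\times n$ matrix. Every vector of weight at most $t$ is supported in an ideal of size $t$, so there are at most $Nq^t$ of them. The probability that one of them, other than $x$, has syndrome $Hx$ is at most $Nq^{-d}\le1/2$. We may thus fix $H$ so that $x$ is the unique leader for $Hx$ with probability at least $1/2$.

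For an entry $L$ of a table for $\ker H$, let
\[
W_L=\{y\in\F_q^n\mid L(Hy)=y\}.
\]
Every unique leader belongs to some $W_L$. A nonempty $W_L$ is an affine subspace on which $H$ is injective, so its dimension is at most $t+d$. Hence there is a set $S$ of at most $t+d$ coordinates that determine the members of $W_L$. It follows that $|W_L\cap V_I|\le q^{|I\cap S|}$, and so
\[
\Pr[x\in W_L]\le\frac1N\sum_Iq^{-|I\setminus S|},
\]
the sum being over the ideals of size $t$.

The symmetric difference of $I$ and $S$ satisfies
\[
|I\triangle S|=2|I\setminus S|+|S|-t\le2|I\setminus S|+d.
\]
Since $q^{-1}\le\theta^2$, we get $q^{-|I\setminus S|}\le\theta^{-d}\theta^{|I\triangle S|}$. Now put $j_c=|I\cap K_c|-|S\cap K_c|$. These $w$ integers determine $I$, and $|I\triangle S|\ge\sum_c|j_c|$. Therefore
\[
\Pr[x\in W_L]\le\frac{\theta^{-d}}{N}\Big(\sum_{j\in\mathbb{Z}}\theta^{|j|}\Big)^w
=\frac{\theta^{-d}}{N}\left(\frac{1+\theta}{1-\theta}\right)^w.
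\]
Summed over the entries of the table, these probabilities are at least $1/2$. The lemma follows from $\theta^d\ge\theta(2N)^{\log_q\theta}$.
\end{proof}

\begin{lemma}\label{wide}
For every $P$ and $q$, $\tau_q(P)\ge(4/3)^{\lfloor w/3\rfloor}$.
\end{lemma}

\begin{proof}
We may assume $k=\lfloor w/3\rfloor\ge1$. Divide an anti-chain $A$ of size $3k$ into triples, and let $C=\ker H$ be spanned by their indicator vectors. With $D$ as in Example \ref{anti}, consider the $4^k$ vectors $\one_D+\one_Z$, where $Z\subseteq A$ meets each triple at most once. Each is a unique leader, because adding a nonzero multiple of the indicator of a triple leaves at least two nonzero entries in that triple.

Define $W_L$ as above. The matrix $H$ is injective on the affine space $W_L\cap(\one_D+V_A)$, and $\dim HV_A=2k$. So the members of this space are determined by a set $S\subseteq A$ of at most $2k$ coordinates. If $S$ has $s_j$ elements in the $j$-th triple, our vectors have at most $\prod_j(1+s_j)$ restrictions to $S$. This product is at most $3^k$, by the inequality of arithmetic and geometric means. Hence a table needs at least $4^k/3^k$ entries.
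\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every prime power $q$ and every poset $P$ on $[n]$ with $\iota$ ideals and width $w$,
\[
\frac12\left(\frac{\iota}{n+1}\right)^{1/40}\le\tau_q(P)\le\iota .
\]
Moreover, for each $0<\varepsilon<1$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that
\[
\tau_q(P)\ge c_\varepsilon\,\frac{\iota^{1-\varepsilon}}{n+1}
\]
whenever $q\ge1/c_\varepsilon$ or $w\le c_\varepsilon\log\iota$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. Write $\tau=\tau_q(P)$, and choose $t$ so that there are $N\ge\iota/(n+1)$ ideals of size $t$. For $\theta=2^{-1/2}$ we have $(1+\theta)/(1-\theta)<6$, and Lemma \ref{random} gives $6^w\tau\ge\sqrt N/4$. Since $(4/3)^{19}>216$, Lemma \ref{wide} gives
\[
6^w\le36\cdot216^{\lfloor w/3\rfloor}\le36\,\tau^{19}.
\]
Thus $\tau^{20}\ge\sqrt N/144$, which implies the first lower bound.

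For the second, suppose that $0<\theta<1$ satisfies
\begin{equation}\label{theta}
\log_q\theta\ge-\frac\varepsilon2,\qquad
\left(\frac{1+\theta}{1-\theta}\right)^w\le\iota^{\varepsilon/2}.
\end{equation}
Then Lemma \ref{random} applies and gives $\tau\ge\theta\iota^{1-\varepsilon}/(4(n+1))$. For large fields, define $\theta$ by $(1+\theta)/(1-\theta)=2^{\varepsilon/2}$. As $2^w\le\iota$, condition (\ref{theta}) holds for all $q\ge\theta^{-2/\varepsilon}$. For small width, take $\theta=2^{-\varepsilon/2}$. Then (\ref{theta}) holds for every $q$ once $w/\log\iota$ is below a constant depending on $\varepsilon$. In both cases $\theta$ depends only on $\varepsilon$.
\end{proof}

\begin{corollary}
Fix $q$ and a family of posets. All codes for these posets have decoding tables of size bounded by a single polynomial in $n$ if, and only if, the number of ideals is polynomially bounded on the family.
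\end{corollary}

\begin{example}
The NRT poset with $w$ chains of length $\ell$ has $(\ell+1)^w$ ideals. So, over every finite field, $\tau_q(P)=\ell^{(1+o(1))w}$ as $w,\ell\to\infty$.

Take $\ell=2^w$. The hierarchical poset $P^+$ with the same levels has $\ell(2^w-1)+1$ ideals, and the only hierarchical $P^-\le P$ is the anti-chain. Thus $\tau_q(P^+)\le n^2$ and $\tau_q(P^-)=2^{\Theta(n)}$, while $\tau_q(P)=n^{(1+o(1))\log n}$. Neither neighbour comes close to the true value.
\end{example}

\subsection{Hamming Bounds for Arbitrary Decoders}

The lower bound of Theorem \ref{main} does not cover decoders that combine several look-ups or use no table. For these we give a reduction. Let $\mathrm{SD}(P,q)$ be the problem of deciding, given $H$, $s$ and $t$, whether $Hx=s$ has a solution in $\F_q^n$ with $\omega_P(x)\le t$. Let $\mathrm{SD}_m(p)$ be the same problem for the Hamming metric on $\F_p^m$, with an $m\times m$ matrix.

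Example \ref{anti} embeds the Hamming problem of length $w$, but $\log\iota$ may be as large as a constant times $w\log n$. To go further we use three lemmas. The first finds independent choices inside any large family of tuples. Its random hashing step is in the spirit of extraction from block sources \cite{cg}. It also uses the Sauer--Shelah lemma \cite{sauer,shelah}: a subset of $\{0,1\}^\mu$ with more than $\sum_{i<k}\binom\mu i$ elements projects onto the full cube on some $k$ coordinates.

\begin{lemma}\label{extract}
Let $X_1,\ldots,X_w$ be finite sets, $g\ge1$ an integer and $\mathcal{F}\subseteq\prod_cX_c$, with $M=\log|\mathcal{F}|\ge40gw$. There are $r\ge M/(12g)$ indices $c(1),\ldots,c(r)$, not necessarily distinct, and maps $\psi_i:X_{c(i)}\to\{0,1\}^g$, such that $u\mapsto(\psi_i(u_{c(i)}))_{i=1}^r$ maps $\mathcal{F}$ onto $(\{0,1\}^g)^r$.
\end{lemma}

\begin{proof}
Put $\mathcal{F}_w=\mathcal{F}$. Given $\mathcal{F}_c\subseteq X_1\times\cdots\times X_c$, put a prefix of length $c-1$ in class $j\ge0$ if its number of extensions in $\mathcal{F}_c$ lies in $[2^j,2^{j+1})$. Since $\sum_j2^{-j-1}=1$, some class $j=m_c$ accounts for at least $2^{-m_c-1}|\mathcal{F}_c|$ tuples. Let $\mathcal{F}_{c-1}$ be that class of prefixes, so that $|\mathcal{F}_{c-1}|\ge4^{-m_c-1}|\mathcal{F}_c|$. As $|\mathcal{F}_0|=1$,
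\[
\mu:=\sum_cm_c\ge\frac M2-w\ge\frac{19M}{40}\ge19w.
\]

Choose independent uniformly random maps $h_c:X_c\to\{0,1\}^{m_c}$. Given $y\in\prod_c\{0,1\}^{m_c}$, try to build $u\in\mathcal{F}$ with $h_c(u_c)=y_c$, one coordinate at a time. A prefix in $\mathcal{F}_{c-1}$ has at least $2^{m_c}$ extensions in $\mathcal{F}_c$. Conditionally on $h_1,\ldots,h_{c-1}$, a suitable one exists with probability at least $1-(1-2^{-m_c})^{2^{m_c}}\ge1/2$. So each $y$ is attained with probability at least $2^{-w}$. We fix the $h_c$ so that the image of $\mathcal{F}$ has at least $2^{\mu-w}$ elements.

The entropy bound gives $\sum_{i\le\mu/4}\binom\mu i\le2^{0.82\mu}<2^{\mu-w}$. Hence the image projects onto the full cube on more than $\mu/4$ bits. For each $c$, arrange those of these bits that come from $h_c$ in groups of $g$, discarding fewer than $g$. Each group is a map $\psi_i$, and
\[
gr\ge\frac\mu4-gw\ge\frac{19M}{160}-\frac M{40}>\frac M{12}.
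\]
This proves the lemma.
\end{proof}

The second lemma puts the Hamming problem in additive form.

\begin{lemma}\label{local}
There is an absolute integer constant $\kappa$ with the following property. Fix a prime $p$ and let $g=\max\{2,\lceil\log p\rceil\}$. From an instance of $\mathrm{SD}_m(p)$ one can compute in polynomial time maps $f_1,\ldots,f_{\kappa m}:\{0,1\}^g\to\F_p^{\kappa m}$ such that the instance is positive if, and only if, $\sum_if_i(z_i)=0$ for some $z_1,\ldots,z_{\kappa m}$.
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_m$ encode the unknowns $y_1,\ldots,y_m$ through a fixed surjection $\{0,1\}^g\to\F_p$. The weight bound is tested from the bits $[y_i\ne0]$ by a circuit with $O(m)$ two-input gates, namely a tree of adders and a comparison. For each gate take one more variable $z_i$, whose first two bits are the claimed inputs of that gate and so determine its claimed output.

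Impose the given linear equations on $y$. Require also that each claimed input equal the bit or claimed output feeding it, and that the final output be $1$. These are $O(m)$ equations over $\F_p$, each a sum of functions of single variables $z_i$. Absorb the constants in $f_1$ and pad with zeros.
\end{proof}

The third lemma is the known link between Vandermonde systems and subset sums, used by Vardy \cite{vardy} and by Guruswami and Vardy \cite{gv}.

\begin{lemma}\label{vander}
Let $\nu\ge1$, let $\sigma$ belong to a field $\K$, and let $E\subseteq\K$ have at most $\nu$ elements. With $0^0=1$, the system
\begin{equation}\label{moments}
\sum_{\alpha\in E}\xi_\alpha\alpha^i=
\begin{cases}0,&0\le i\le\nu-2,\\1,&i=\nu-1,\\ \sigma,&i=\nu\end{cases}
\end{equation}
is solvable if, and only if, $|E|=\nu$ and $\sum_{\alpha\in E}\alpha=\sigma$.
\end{lemma}

\begin{proof}
Let $F(X)=\prod_{\alpha\in E}(X-\alpha)$. If $|E|<\nu$, then $G=X^{\nu-1-|E|}F$ is monic of degree $\nu-1$. The system gives $\sum\xi_\alpha G(\alpha)=1$, although $G$ vanishes on $E$. If $|E|=\nu$, the first $\nu$ equations have a unique solution. For it, $\sum\xi_\alpha F(\alpha)=0$ gives $\sum\xi_\alpha\alpha^\nu=\sum\alpha$.
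\end{proof}

\begin{theorem}\label{reduction}
For every prime $p$ there is $\gamma_p>0$ with the following property. Let $q$ be a power of $p$, and let $P$ be a poset on $[n]$ with $\iota$ ideals and width $w$. Put $b=\lceil\log_q\iota\rceil$, $B=1+w(b-1)$ and
\[
m=\big\lfloor\gamma_p\max\{w,\ \log\iota-w\log B\}\big\rfloor .
\]
There is a Boolean circuit, depending on $P$ and $q$, that maps each instance of $\mathrm{SD}_m(p)$ to an instance of $\mathrm{SD}(P,q)$ with the same answer. For fixed $p$, its size is polynomial in $n$ and $\log q$.
\end{theorem}

\begin{proof}
Take $g$ and $\kappa$ from Lemma \ref{local}. Put $\gamma_p=1/(80g\kappa)$ and $R=\log\iota-w\log B$.

If $R\le80gw$, then $m\le w$. Place the given system on an anti-chain $A$ of size $m$. With $D$ as in Example \ref{anti}, require $x=\one_D$ outside $A$, and add $|D|$ to the weight bound. The answer is preserved, because a system over $\F_p$ has a solution over $\F_q$ supported in a given set only if it has one over $\F_p$.

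If $80gw<R\le2\log(pn(n+1))$, then $p^m$ is polynomial in $n$. The circuit solves the instance by exhaustive search and outputs a fixed positive or negative instance. From now on we assume
\[
R>80gw,\qquad R>2\log(pn(n+1)).
\]

\emph{The field.} Let $\K=\F_{q^b}$, so that $|\K|\ge\iota\ge2^R$. Write $\K=\Lambda\oplus W$ as an $\F_p$-space, with $n\le|\Lambda|<pn$. Then $|W|\ge2^{R/2}\ge p^{\kappa m}$, and we regard $\F_p^{\kappa m}$ as a subspace of $W$.

\emph{The blocks.} Choose residues $0\le r_c<B$ such that at least $\iota/B^w=2^R$ ideals satisfy $|I\cap K_c|\equiv r_c\pmod B$ for all $c$. In $K_c$, skip the lowest $r_c$ elements and cut the rest into consecutive blocks of $B$ elements, ignoring an incomplete last block. Name the blocks $(c,1),\ldots,(c,\ell_c)$, and put $X_c=\{0,\ldots,\ell_c\}$. Each of the chosen ideals is determined by the tuple $u\in\prod_cX_c$ with $|I\cap K_c|=r_c+Bu_c$.

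Give all the blocks distinct labels $\lambda_{c,j}\in\Lambda$. For $u\in\prod_cX_c$, put
\[
E(u)=\{(c,j)\mid1\le j\le u_c\},\quad
\lambda(u)=\sum_{(c,j)\in E(u)}\lambda_{c,j}.
\]
The pair $(|E(u)|,\lambda(u))$ takes at most $pn(n+1)$ values. So the tuples of the chosen ideals include a family $\mathcal{F}$, of size at least $2^{R/2}$, on which this pair has a constant value $(\nu,\lambda^*)$. Here $\nu\ge1$, because $|\mathcal{F}|>1$. Lemma \ref{extract} applies to $\mathcal{F}$ and gives at least $R/(24g)\ge\kappa m$ maps $\psi_i$, of which we keep $\kappa m$. All the data so far depend only on $P$ and $q$. We wire them into the circuit, except for $\mathcal{F}$, which it does not need.

\emph{The instance.} Compute the maps $f_i$ of Lemma \ref{local}, with values in $W$. Define
\begin{align*}
\varphi_c(j)&=\sum_{i:\,c(i)=c}f_i(\psi_i(j)),\\
\alpha_{c,j}&=\lambda_{c,j}+\varphi_c(j)-\varphi_c(j-1),\\
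\sigma&=\lambda^*-\sum_c\varphi_c(0).
\end{align*}
The $\alpha_{c,j}$ are distinct, since their projections to $\Lambda$ are. For every $u\in\prod_cX_c$, telescoping gives
\begin{equation}\label{tele}
\sum_{E(u)}\alpha_{c,j}-\sigma=(\lambda(u)-\lambda^*)+\sum_if_i(\psi_i(u_{c(i)})).
\end{equation}
On the right, the first term lies in $\Lambda$ and the second in $W$.

Using an $\F_q$-basis of $\K$, read the top $b\le B$ coordinates of $x$ in block $(c,j)$ as one element $\xi_{c,j}\in\K$. Impose the system (\ref{moments}), with the sum over all blocks and with $\xi_{c,j}$ attached to $\alpha_{c,j}$. Whenever $r_c>0$, require also that $x$ equal $1$ at the $r_c$-th element of $K_c$. These are polynomially many $\F_q$-linear equations, computable by a circuit of polynomial size. The weight bound is $t=\sum_cr_c+B\nu$.

\emph{Equivalence.} Suppose the given instance is positive. By Lemmas \ref{extract} and \ref{local}, some $u\in\mathcal{F}$ makes the right side of (\ref{tele}) zero. By Lemma \ref{vander}, there is a solution $\xi$ supported in $E(u)$. Set the forced coordinates to $1$ and all remaining ones to $0$. The resulting $x$ is supported in the ideal that corresponds to $u$, so $\omega_P(x)\le t$.

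Conversely, let $x$ be a solution with $\omega_P(x)\le t$. Let $u_c$ be the largest $j$ with $\xi_{c,j}\ne0$, or $0$ if there is none. The ideal $\langle\supp(x)\rangle$ contains at least $r_c+Bu_c-(b-1)$ elements of $K_c$; when $u_c=0$ this is due to the forced coordinate. Summing over $c$, we get
\[
B\nu\ge B\sum_cu_c-w(b-1)=B|E(u)|-(B-1).
\]
Thus $|E(u)|\le\nu$. As $\xi$ is supported in $E(u)$, Lemma \ref{vander} shows that the left side of (\ref{tele}) is zero. Its component in $W$ is then zero, so the given instance is positive.
\end{proof}

\begin{corollary}
In Theorem \ref{reduction}, $m=\lfloor\gamma_p\log\iota\rfloor$ if $q\ge\iota$. For every power $q$ of $p$,
\[
m\ge\left\lfloor\frac{\gamma_p\log\iota}{1+\log(1+\log^2\iota)}\right\rfloor ,
\]
and $m\ge\lfloor\frac12\gamma_p\log\iota\rfloor$ if $2w\log(1+\log^2\iota)\le\log\iota$.
\end{corollary}

\begin{proof}
Recall that $w\le\log\iota$. If $q\ge\iota$, then $B=1$. In general $B\le1+\log^2\iota$, which gives the last claim. For the remaining one, write $\log\iota=R+w\log B\le(1+\log B)\max\{w,R\}$.
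\end{proof}

\begin{remark}
Theorem \ref{reduction} uses no complexity assumption. In particular it does not use the Exponential Time Hypothesis, whose refutation was recently announced \cite{eth}. Suppose, as an unproved hypothesis, that $\mathrm{SD}_m(p)$ needs circuits of size $2^{\Omega(m)}$. Then, for powers $q\ge\iota$ of $p$, the problem $\mathrm{SD}(P,q)$ needs size $\iota^{\Omega(1)}$, up to terms polynomial in $n$ and $\log q$. Under that hypothesis and over those fields, running through the ideals is optimal up to a fixed power for every poset.
\end{remark}

\section{Conclusion}

The canonical partition gives the exact value of the complexity bounded in \cite{fp}. The worst-case size of a table of affine maps that always finds a leader depends on a different invariant, the number of ideals, and it does so for every poset and every finite field. We have not optimized the exponent $1/40$, and its best value for binary codes remains open. For arbitrary decoders our result is less complete: the reduction is non-uniform, and over a fixed field it may lose a factor of order $\log\log\iota$ in the length. We do not know whether either restriction can be removed.

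\end{document}
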